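# Relating clustering stability to clustering quality: a distribution-free equivalence for the leader algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability-based model selection rests on the belief that an algorithm whose output varies little has found a good clustering. For exact optimizers this belief is known to be false. We prove that it holds, with no assumption on the data, for the classical leader algorithm, also known as Pivot. For every distribution and every symmetric similarity with values in $[0,1]$, the expected Rand distance between two independent complete runs lies between $1/3$ and $4/3$ times the expected correlation clustering cost of a run. Both constants are optimal. For samples of size $n$ the bounds hold up to an additive $O(1/n)$, uniformly over all distributions. As a consequence, selecting the most stable of finitely many similarities gives a normalized cost within a constant factor of the best, up to an explicit sampling error. We also relate the stability of this algorithm to gaps between clusters and to the number of clusters. Finally, we show that a procedure whose instability bounds its cost in this way cannot be a near-exact optimizer.

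## 1 Introduction

A common way to choose the parameters of a clustering algorithm is to run it repeatedly on fresh or perturbed data, and to keep the setting under which the runs agree best. Agreement between runs measures only variance. An algorithm might repeat the same mistakes every time, so it is unclear why the most stable setting should be a good one.

The theory has largely supported this doubt. Ben-David et al. (2006) showed that an algorithm which minimizes an objective with a unique optimum becomes stable as the sample grows, however poor that optimum is. Shamir and Tishby (2008a,b) recovered information from the rate of this convergence. Under regularity conditions, the instability multiplied by $\sqrt n$ tends to an integral over the cluster boundaries.

Our starting point is the paper of Ben-David and von Luxburg (2008). They bound the instability from above by the mass of a tube around the optimal boundary. They then give examples against a converse, against uniform convergence of the instability, and against any inference from stability to low cost. Their paper closes with two problems. The first is to find distributions and algorithms for which the instability caused by the algorithm's own random choices is provably useful for model selection. The second is to establish, in some setting, that the most stable choice gives the best clustering.

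Later work has treated special models or the opposite implication; see von Luxburg (2010) for a survey of the early results. Bubeck et al. (2012) analyze the initialization of $K$-means for Gaussian mixtures on the line. Rinaldo et al. (2012) study the instability of density level sets. Peng and Yoshida (2020) and Meilă and Zhang (2021) deduce forms of stability from the presence of a good clustering. We know of no earlier theorem that bounds the cost of a standard clustering algorithm by its instability on all inputs.

In this paper we prove such a theorem for the leader algorithm (Hartigan, 1975). Each point joins the first leader that is similar to it, or else becomes a leader itself. In random order this is the Pivot algorithm of Ailon et al. (2008), the standard algorithm for correlation clustering (Bansal et al., 2004). Its parameter is the similarity function, for instance a radius, and this parameter determines the number of clusters. With instability measured in the Rand distance, and cost measured by the correlation clustering objective, we show that complete runs always satisfy

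$$\tfrac13\,\mathrm{Cost}\;\le\;\mathrm{InStab}\;\le\;\tfrac43\,\mathrm{Cost}.$$

The constants do not depend on the distribution, the similarity, the dimension or the number of clusters. At sample size $n$ the error is $O(1/n)$. For this algorithm, the result solves the first problem with no condition on the distribution. It solves the second up to a constant factor, with "best" understood in terms of this objective.

The new part is the left inequality. It cannot be proved pair by pair, since the algorithm may treat many pairs wrongly in almost every run. We show that each such systematic error forces randomness on other pairs. The tool is a quadratic inequality for the leader process, seen from a single point (Proposition 3).

Two ingredients are borrowed: the charging of errors to triples, from Ailon et al. (2008), and the bound for stopping early, from Bonchi et al. (2013) and García-Soriano et al. (2020). We reprove both in the form we need. In spirit, the theorem resembles the nearest neighbor bound of Cover and Hart (1967), and the relation between disagreement and test error for calibrated classifiers (Jiang et al., 2022). Here there are no labels and no calibration assumption.

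## 2 Notation and ingredients

### 2.1 General setup

Let $P$ be a probability measure on a measurable space $\mathcal X$. A *similarity* is a symmetric measurable function $s:\mathcal X^2\to[0,1]$. For a function $F$ on $\mathcal X^2$, write $\langle F\rangle=\iint F\,dP\,dP$ and $F^\top(x,y)=F(y,x)$.

A *clustering* is a sequence $g=(g_k)$ of nonnegative measurable functions with $\sum_k g_k\le1$. A point located at $x$ receives label $k$ with probability $g_k(x)$, independently of other points. With the remaining probability it stays a singleton. The *mass* of cluster $k$ is $\int g_k\,dP$. Ordinary partitions are the case of indicator functions.

Two points at $x$ and $y$ share a cluster with probability $B_g(x,y)=\sum_k g_k(x)g_k(y)$. Since sharing a cluster is transitive,

$$B_g(x,z)+B_g(y,z)\le 1+B_g(x,y).\tag{1}$$

For $[0,1]$-valued functions $A,B$ on $\mathcal X^2$, put $\Delta(A,B)=\langle A(1-B)+B(1-A)\rangle$. This is the probability that independent coins with biases $A$ and $B$ differ, so $\Delta$ obeys the triangle inequality.

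**Distance between clusterings.** The Rand distance $D(g,h)=\Delta(B_g,B_h)$ is the probability that two fresh points are together in one clustering and apart in the other. For partitions it is at most twice the minimal matching distance under $P$. Our lower bounds on instability therefore carry over to that distance at the price of a factor two.

**Quality of a clustering.** The correlation clustering objective is

$$Q(g)=\Delta(s,B_g)=\underbrace{\langle s(1-B_g)\rangle}_{\mathrm{cut}(g)}+\underbrace{\langle(1-s)B_g\rangle}_{\mathrm{spread}(g)},\qquad Q^*=\inf_g Q(g).$$

It charges for similar pairs across a boundary and for dissimilar pairs within a cluster.

### 2.2 The leader algorithm

Points $X_1,X_2,\dots$ are drawn independently from $P$. Each is offered to the existing leaders, oldest first. A leader at $c$ claims a point at $x$ with probability $s(x,c)$, using an independent coin. A sample point that nobody claims becomes a leader.

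The output $f_n$ labels a fresh point by the first leader among $X_1,\dots,X_n$ that claims it. An unclaimed fresh point stays a singleton. We allow $n=\infty$ and call $f_\infty$ a *complete run*.

Formally, let $w_t(x)$ be the probability, given the first $t$ steps, that a fresh point at $x$ is unclaimed. Then $w_0=1$, and

$$w_{t+1}=\begin{cases}w_t\cdot(1-s(\cdot,X_{t+1}))&\text{with probability }w_t(X_{t+1}),\\ w_t&\text{otherwise.}\end{cases}\tag{2}$$

The clustering $f_n$ consists of the functions $w_t-w_{t+1}$ for $0\le t<n$.

If $s$ takes only the values 0 and 1, no coins are needed. If in addition $s(x,x)=1$ and $P$ is uniform on a finite data set, then $f_\infty$ is exactly Pivot in a uniformly random order. Our results thus cover restarts on a fixed data set as well as repeated sampling.

Let $f_n'$ be an independent copy of $f_n$. Put $p_n=\mathbb E B_{f_n}$ and $p=p_\infty$. We study

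$$\mathrm{InStab}(n)=\mathbb E D(f_n,f_n')=2\langle p_n(1-p_n)\rangle,\qquad \mathrm{Cost}(n)=\mathbb E Q(f_n)=\Delta(s,p_n).$$

### 2.3 A measure on triples

Let $\tau_t(x,y,z)=\mathbb E[w_t(x)w_t(y)w_t(z)]$. By (2), the probability that step $t+1$ claims fresh points at both $x$ and $y$ is

$$j_t(x,y)=\int\tau_t(x,y,z)\,s(x,z)s(y,z)\,dP(z).$$

The probability that it claims a fresh point at $z$, while one at $x$ is still unclaimed afterwards, is

$$\alpha_t(x,z)=\int\tau_t(x,y,z)\,(1-s(x,y))s(y,z)\,dP(y).$$

Thus $p_n=\sum_{t<n}j_t$, and $\alpha(x,z)=\sum_t\alpha_t(x,z)$ is the probability that $z$ is claimed strictly before $x$.

Let $M$ be the measure on $\mathcal X^3$ whose density with respect to $P^3$ is

$$\sum_{t\ge0}\tau_t(x,y,z)\,(1-s(x,y))\,s(x,z)\,s(y,z).$$

It is symmetric in $x$ and $y$. For fixed $x$, the same density defines a measure $M_x$ on pairs $(y,z)$. We write $\|\cdot\|$ for the total mass of a measure.

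**Proposition 1 (Marginals and early stopping)** *Let $\rho=\langle s\rangle$ and $r_n=\mathbb E\langle s\cdot w_n\otimes w_n\rangle$.*

1. *For every $x$, the $y$-marginal of $M_x$ has density $(1-s(x,\cdot))\,p(x,\cdot)$, and the $z$-marginal has density $s(x,\cdot)\,\alpha(x,\cdot)$.*
2. *For $n\ge1$ we have $\langle p-p_n\rangle\le r_n\le\min\{1/(n+1),\,\rho,\,1-\rho\}$.*
3. *Almost everywhere, $s(1-p)=s(\alpha+\alpha^\top)$.*

*Proof.*

1. Integrate the density in $z$ or in $y$. Doing so for a single $t$ also gives $\langle(1-s)j_t\rangle=\langle s\alpha_t\rangle$.

2. By (2), $r_t=\mathbb E\int(w_t-w_{t+1})\,dP$, so $\sum_t r_t\le1$. The sequence $r_t$ is nonincreasing and $r_0=\rho$. This gives the three bounds on $r_n$. Next, splitting according to which of two unclaimed points is claimed at step $t+1$,
$$\mathbb E[w_t\otimes w_t-w_{t+1}\otimes w_{t+1}]=j_t+\alpha_t+\alpha_t^\top.\tag{3}$$
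Hence $\langle j_t\rangle=\langle sj_t\rangle+\langle s\alpha_t\rangle\le r_t-r_{t+1}$. Now sum over $t\ge n$.

3. Multiply (3) by $s$, sum over $t$, and use $r_n\to0$. ∎

**Proposition 2 (Cost in terms of triples; Ailon et al., 2008)** *We have $\mathbb E\,\mathrm{spread}(f_\infty)=\|M\|$ and $\mathbb E\,\mathrm{cut}(f_\infty)=2\|M\|$. Moreover,*

$$\mathrm{Cost}(\infty)=3\|M\|\le3Q^*.$$

*Proof.* By Proposition 1, $\langle(1-s)p\rangle=\|M\|$ and $\langle s(1-p)\rangle=2\langle s\alpha\rangle=2\|M\|$. For any clustering $g$, the bounds $\alpha+\alpha^\top\le1$ and $p\le1$ give

$$Q(g)\ge2\langle s\alpha(1-B_g)\rangle+\langle(1-s)pB_g\rangle=\int\big[2-B_g(x,z)-B_g(y,z)+B_g(x,y)\big]\,dM.$$

The integrand is at least 1 by (1). ∎

## 3 Bounding the cost by the instability

To see the difficulty, let $s$ be $\{0,1\}$-valued, and let $e(x,y)$ be the probability that a complete run treats the pair wrongly. The cost is $\langle e\rangle$, while the instability is $2\langle e(1-e)\rangle$. Pairs with $e$ close to 1 contribute fully to the cost and hardly at all to the instability.

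The way around this is to fix a point $x$. Its neighbors are taken away from it by leaders that are not similar to $x$. Those same non-neighbors are at risk of being placed in the cluster of $x$. We show that if the first event happens reliably, then the outcome of the second must be uncertain.

### 3.1 The process seen from one point

**Proposition 3 (A quadratic inequality)** *Fix $x\in\mathcal X$ and write $s_x=s(x,\cdot)$. For all bounded measurable $a,b:\mathcal X\to[0,\infty)$,*

$$\int\big(a(z)+b(y)\big)^2\,dM_x(y,z)\;\le\;\int a^2s_x\,dP+\int b^2(1-s_x)\,dP.$$

*Proof.* We prove a version in which the chain (2) starts from any measurable $w:\mathcal X\to[0,1]$. Define the measures $\nu_w=ws_xP$ and $\mu_w=w(1-s_x)P$, and put

$$G(w;a,b)=\iint s(y,z)\big(a(z)+b(y)\big)^2\,d\nu_w(z)\,d\mu_w(y),$$

$$H(w;a,b)=\int a^2\,d\nu_w+\int b^2\,d\mu_w.$$

Let $\Pi_t$ be the product of $1-s_x(c)$ over the leaders $c$ created in the first $t$ steps. Set

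$$F_n(w;a,b)=\sum_{t<n}\mathbb E_w\big[\Pi_t\,G(w_t;a,b)\big].$$

For $w=1$ we have $\Pi_t=w_t(x)$, so $F_n(1;a,b)$ increases to the left side of the proposition. The right side is $H(1;a,b)$. It therefore suffices to prove

$$F_n(w;a,b)\le H(w;a,b)\quad\text{for all }w,a,b.\tag{4}$$

We use induction on $n$. The case $n=0$ is trivial. Assume (4) for $n$. Fix $w,a,b$, and abbreviate $\mu=\mu_w$, $\nu=\nu_w$ and $H=H(w;a,b)$. Let

$$\omega=\int w\,dP=\|\mu\|+\|\nu\|\le1.$$

With probability $1-\omega$ the first step creates no leader. A leader at $y$ is created with intensity $w(y)\,dP(y)$. It contributes the factor $1-s_x(y)$ to $\Pi_t$ and changes the state to $w^y=w\,(1-s(y,\cdot))$. By the Markov property,

$$F_{n+1}(w;a,b)=G(w;a,b)+(1-\omega)F_n(w;a,b)+\int F_n(w^y;a,b)\,d\mu(y).\tag{5}$$

In the last term we apply the induction hypothesis to test functions that depend on the new leader:

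$$a_y=a+b(y),\qquad b_y=(b-b(y))_+.$$

These are bounded and nonnegative, and $0\le a(z)+b(y')\le a_y(z)+b_y(y')$ for all $z,y'$. Also $\nu_{w^y}=(1-s(y,\cdot))\,\nu$ and $\mu_{w^y}\le\mu$. Hence

$$\begin{aligned}F_n(w^y;a,b)&\le F_n(w^y;a_y,b_y)\\&\le\int(1-s(y,z))\big(a(z)+b(y)\big)^2\,d\nu(z)+\int\big(b(y')-b(y)\big)_+^2\,d\mu(y').\end{aligned}$$

Insert this into (5). The weight $1-s(y,z)$ here and the weight $s(y,z)$ in $G$ add up to one, so

$$F_{n+1}(w;a,b)\le(1-\omega)H+\iint\big(a(z)+b(y)\big)^2\,d\nu\,d\mu+\iint\big(b(y')-b(y)\big)_+^2\,d\mu\,d\mu.$$

Write $\bar a=\int a\,d\nu$ and $\bar b=\int b\,d\mu$. The first double integral equals

$$\|\mu\|\int a^2\,d\nu+\|\nu\|\int b^2\,d\mu+2\bar a\bar b.$$

By symmetry in $y$ and $y'$, the second equals

$$\tfrac12\iint\big(b(y')-b(y)\big)^2\,d\mu\,d\mu=\|\mu\|\int b^2\,d\mu-\bar b^2.$$

Finally, $2\bar a\bar b-\bar b^2\le\bar a^2\le\|\nu\|\int a^2\,d\nu$, by the Cauchy–Schwarz inequality. So the two double integrals sum to at most $\omega H$. This gives $F_{n+1}(w;a,b)\le H$. ∎

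**Proposition 4 (Lost neighbors force uncertain non-neighbors)** *For every $x$,*

$$\int s(x,z)\,\alpha(x,z)^2\,dP(z)\;\le\;\int(1-s(x,y))\,p(x,y)(1-p(x,y))\,dP(y).$$

*Proof.* Take $a=\alpha(x,\cdot)$ and $b=p(x,\cdot)$ in Proposition 3, and call its right side $H$. By Proposition 1(1), $\int(a(z)+b(y))\,dM_x=H$. Since $2u-1\le u^2$ for every real $u$,

$$2H-\|M_x\|\le\int\big(a(z)+b(y)\big)^2\,dM_x\le H.$$

Thus $H\le\|M_x\|=\int b\,(1-s_x)\,dP$. Subtract $\int b^2(1-s_x)\,dP$ from both sides. ∎

### 3.2 The equivalence

**Theorem 5 (Instability is equivalent to cost)** *For every distribution $P$ and every similarity $s$, the leader algorithm satisfies*

$$\tfrac13Q^*\;\le\;\tfrac13\,\mathrm{Cost}(\infty)\;\le\;\mathrm{InStab}(\infty)\;\le\;\tfrac43\,\mathrm{Cost}(\infty)\;\le\;4Q^*.\tag{6}$$

*For all $1\le n\le n'\le\infty$,*

$$|\mathrm{InStab}(n)-\mathrm{InStab}(n')|\le\frac2n,\qquad|\mathrm{Cost}(n)-\mathrm{Cost}(n')|\le\frac1n.\tag{7}$$

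*In particular, at every sample size,*

$$\mathrm{Cost}(n)\le3\,\mathrm{InStab}(n)+\frac7n,\qquad\mathrm{InStab}(n)\le4Q^*+\frac2n.\tag{8}$$

*Proof.* In view of Proposition 2, statement (6) amounts to $\|M\|\le\mathrm{InStab}(\infty)\le4\|M\|$.

For the lower bound, integrate Proposition 4 over $x$. By the symmetry of $s$ and Proposition 1(3),

$$\langle(1-s)p(1-p)\rangle\ge\tfrac12\big\langle s\big(\alpha^2+(\alpha^\top)^2\big)\big\rangle\ge\tfrac14\langle s(\alpha+\alpha^\top)^2\rangle=\tfrac14\langle s(1-p)^2\rangle.$$

Adding $\langle sp(1-p)\rangle$ gives

$$\tfrac12\,\mathrm{InStab}(\infty)\ge\Big\langle s(1-p)\,\frac{1+3p}{4}\Big\rangle\ge\tfrac14\langle s(1-p)\rangle=\tfrac12\|M\|.$$

For the upper bound, Proposition 1 and the symmetry of $M$ give

$$\tfrac12\,\mathrm{InStab}(\infty)=\langle(1-s)p(1-p)\rangle+2\langle s\alpha p\rangle=\int\big[1-p(x,y)+p(x,z)+p(y,z)\big]\,dM.$$

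Taking expectations in (1) shows that the integrand is at most 2.

For (7), note that $p_n\le p_{n'}\le p$. The maps $u\mapsto2u(1-u)$ and $u\mapsto s(1-u)+(1-s)u$ are Lipschitz on $[0,1]$ with constants 2 and 1. By Proposition 1(2), the two differences are at most $2r_n$ and $r_n$. Statement (8) follows from (6) and (7). ∎

### 3.3 The bounds cannot be improved

In the following examples $P$ is uniform on the vertices of a graph. We set $s=1$ on equal or adjacent vertices and $s=0$ otherwise.

**Example 1 (The constant 1/3).** Take the complete bipartite graph with $m$ vertices on each side. The first leader claims the whole opposite side, and each remaining vertex forms its own cluster. So $p=1/2$ for distinct vertices on one side, and $p=1/m$ across sides. As $m\to\infty$, the cost tends to $3/4$ and the instability to $1/4$. Two thirds of the cost comes from pairs that are wrong in almost every run.

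**Example 2 (The constant 4/3).** Take the path $x-z-y$. Then $p(x,z)=p(y,z)=2/3$ and $p(x,y)=1/3$. The cost is $2/9$ and the instability is $8/27$.

**Example 3 (The rate $1/n$).** Take $n$ isolated vertices. Then $\mathrm{InStab}(\infty)=0$, whereas $\mathrm{InStab}(n)=2q(1-q)/n$ with $q=(1-1/n)^n$.

### 3.4 Near-exact optimizers *cannot* have this property

The leader algorithm is only a 3-approximation. Some loss of this kind is necessary. This explains why Theorem 5 has no counterpart for the global minimizers studied by Ben-David and von Luxburg (2008).

**Proposition 6 (Informative instability has a price)** *Let $s$ be the similarity of Example 2, and let $C\ge1$. Suppose a procedure assigns to each $P$ a random clustering $f$ with $\mathbb EQ(f)\le C\,\mathbb ED(f,f')$, where $f'$ is an independent copy. Then its worst-case ratio $\mathbb EQ(f)/Q^*$ is at least $2C/(2C-1)$.*

*Proof.* Give $y$ and $z$ mass $\varepsilon<1/3$ each, and give $x$ the rest. Let $g^*$ be the partition into $\{x,z\}$ and $\{y\}$. Then $B_{g^*}=s$ except on the pair $\{y,z\}$. For a clustering $g$, let $Q_0$ be the contribution of all other pairs to $Q(g)$. We have

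$$D(g,g^*)=Q_0+2\varepsilon^2B_g(y,z),\qquad Q(g)-Q(g^*)=Q_0-2\varepsilon^2B_g(y,z).$$

By (1),

$$B_g(y,z)\le1-B_g(x,z)+B_g(x,y)\le\frac{Q_0}{2\varepsilon(1-2\varepsilon)}.$$

Hence $g^*$ is optimal, and $D(g,g^*)\le\frac{1-\varepsilon}{1-3\varepsilon}\,(Q(g)-Q^*)$. The triangle inequality now gives

$$\mathbb EQ(f)\le2C\,\frac{1-\varepsilon}{1-3\varepsilon}\,\big(\mathbb EQ(f)-Q^*\big).$$

Rearrange and let $\varepsilon\to0$. ∎

## 4 Some consequences for model selection

### 4.1 Stability implies sparse boundaries

Let $(\mathcal X,d)$ be a compact metric space, and let $s(x,y)=\mathbf 1_{d(x,y)<\gamma}$. Following Ben-David and von Luxburg (2008), define the tube $T_\gamma(g)$ of a finite Borel partition $g$ as the set of points at distance less than $\gamma$ from a point with another label. For the leader algorithm, instability and the mass near the boundary control each other.

**Corollary 7 (Stability and tubes)** *In this setting:*

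1. *Every finite Borel partition $g$ satisfies $\mathrm{InStab}(\infty)\le4P(T_\gamma(g))^2+4\,\mathrm{spread}(g)$.*
2. *Conversely, $\mathbb E\,\mathrm{spread}(f_\infty)\le\mathrm{InStab}(\infty)$. If $\mathcal X$ is covered by $N$ sets of diameter at most $\gamma/2$, then there is a random set $U$ with*
$$\mathbb E\big[P(U)^2\big]\le16N\,\mathrm{InStab}(\infty),$$
*outside of which distinct clusters of $f_\infty$ are at distance at least $\gamma/2$.*

*Proof.* Both ends of a cut pair lie in the tube, so $\mathrm{cut}(g)\le P(T_\gamma(g))^2$. Part 1 now follows from (6). The bound on the spread follows from Proposition 2 and (6).

For the rest, partition $\mathcal X$ into at most $N$ Borel cells of diameter at most $\gamma/2$. Since $r_n\to0$, the unclaimed points of each cell almost surely form a null set. We give them one extra label. Put $\varepsilon=\mathrm{cut}(f_\infty)$ and $\theta=\sqrt{\varepsilon/(2N)}$.

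Let $U$ consist of all cells of mass at most $2\theta$, together with all $x$ such that

$$P\{y:d(x,y)<\gamma,\ f_\infty(y)\ne f_\infty(x)\}>\theta.$$

Markov's inequality gives $P(U)\le2N\theta+\varepsilon/\theta=\sqrt{8N\varepsilon}$. If $\varepsilon=0$, then $U$ is null. Also $\mathbb E\varepsilon=2\|M\|\le2\,\mathrm{InStab}(\infty)$.

Now let $x,y\notin U$ with $d(x,y)<\gamma/2$. The cell of $y$ has mass above $2\theta$, and all its points are at distance less than $\gamma$ from both $x$ and $y$. At most $\theta$ of its mass is labeled differently from $x$, and at most $\theta$ differently from $y$. So $x$ and $y$ have the same label. ∎

### 4.2 Stability certifies the clustering and its number of clusters

Let $K_u(g)$ be the number of clusters of $g$ with mass greater than $u>0$. We first observe the following. If $0<\lambda\le u$ and no cluster of $g$ has mass in $(u-\lambda,u+\lambda)$, then

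$$K_u(h)\ne K_u(g)\ \Longrightarrow\ D(g,h)\ge\lambda^2.\tag{9}$$

To see this, work on $\mathcal X\times[0,1]^2$, and use the two extra uniform coordinates to draw the labels of $g$ and $h$. Each same-cluster indicator is then the kernel of an operator whose nonzero eigenvalues are the cluster masses. The squared Hilbert–Schmidt distance between the two operators is $D(g,h)$. By Weyl's inequality, the $k$-th largest masses differ by at most $\sqrt{D(g,h)}$ for every $k$. This proves (9).

**Corollary 8 (Runs concentrate exactly around good clusterings)** *For every $P$, $s$ and clustering $g$,*

$$\tfrac17Q(g)\le\mathbb ED(f_\infty,g)\le4Q(g).$$

*If $Q(g)\le\mathrm{Cost}(\infty)$, as holds for every minimizer of $Q$, then for every $n\ge1$,*

$$\mathbb ED(f_n,g)\le6\,\mathrm{InStab}(n)+13/n.$$

*If in addition $u$ and $\lambda$ are as in (9), then $K_u(f_n)=K_u(g)$ except with probability at most $(6\,\mathrm{InStab}(n)+13/n)/\lambda^2$.*

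*Proof.* The triangle inequality gives

$$\mathbb ED(f_n,g)\le\mathrm{Cost}(n)+Q(g).\tag{10}$$

Together with Theorem 5, this yields both upper bounds. The triangle inequality also gives $\mathrm{InStab}(\infty)\le2\,\mathbb ED(f_\infty,g)$. Hence

$$Q(g)\le\mathrm{Cost}(\infty)+\mathbb ED(f_\infty,g)\le7\,\mathbb ED(f_\infty,g).$$

The last claim follows from (9) and Markov's inequality. ∎

### 4.3 The most stable parameter is nearly the best

Let $s_1,\dots,s_L$ be similarities fixed in advance. They may use different radii, metrics or features. We mark the associated quantities with an index $l$.

Take any weights $\beta_l>0$, and let $\hat l$ minimize $\mathrm{InStab}_l(\infty)/\beta_l$. Then (6) gives at once

$$\frac{\mathrm{Cost}_{\hat l}(\infty)}{\beta_{\hat l}}\le4\min_l\frac{\mathrm{Cost}_l(\infty)}{\beta_l}\le12\min_l\frac{Q_l^*}{\beta_l}.$$

Weights are needed because $s\equiv0$ and $s\equiv1$ have zero cost. A natural choice is

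$$\beta_l=\min\{\langle s_l\rangle,\,1-\langle s_l\rangle\},$$

which we assume to be positive. This is the cost of the better of the two trivial clusterings, all singletons or one cluster. The next theorem shows that both the instability and this weight can be read off the outputs of finitely many runs.

Draw $m$ independent blocks of $2n+2$ points. In each block, and for each $l$, run the algorithm on two disjoint groups of $n$ points. Let both runs label the two remaining points. Let $\hat I_l$ be the fraction of blocks in which the runs disagree on whether these two points are together. Let $\hat\kappa_l$ be the fraction in which the first run puts them together. For $\delta\in(0,1)$ define

$$\eta=\frac4n+\frac{\ln(6L/\delta)}m,\qquad S_l=\frac{\hat I_l+2\eta}{\min\{\hat\kappa_l,1-\hat\kappa_l\}+\eta}.$$

Apart from $\eta$ and a factor of at most two, $S_l$ is $\hat I_l/(2\hat\kappa_l(1-\hat\kappa_l))$, the chance-corrected disagreement behind the adjusted Rand index.

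**Theorem 9 (A distribution-free oracle inequality)** *For every $P$, with probability at least $1-\delta$, all $l$ satisfy*

$$\frac1{36}\,\frac{\mathrm{Cost}_l(n)}{\beta_l}\;\le\;S_l\;\le\;32\,\frac{Q_l^*+\eta}{\beta_l}.$$

*On this event, the minimizer $\hat l$ of $S_l$ satisfies*

$$\frac{\mathrm{Cost}_{\hat l}(n)}{\beta_{\hat l}}\le C\min_l\frac{Q_l^*+\eta}{\beta_l},$$

*with the absolute, unoptimized constant $C=36\cdot32$.*

*Proof.* We drop the index $l$ and write $I=\mathrm{InStab}(\infty)$ and $\kappa=\langle p\rangle$. Proposition 2 gives

$$\kappa=\rho-\|M\|,\qquad2\|M\|\le\rho,\qquad\|M\|\le1-\rho.$$

It follows that $\beta/2\le\min\{\kappa,1-\kappa\}\le2\beta$. Together with Proposition 1(2), it also follows that $\mathrm{Cost}(n)\le3\|M\|+r_n\le4\beta$.

Let $\hat q$ be an average of $m$ independent Bernoulli variables with mean $q$. Markov's inequality applied to $e^{\pm m\hat q}$ shows that

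$$q/2-t/m\le\hat q\le2q+t/m$$

with probability at least $1-2e^{-t}$. Apply this with $t=\ln(6L/\delta)$ to $\hat I$, $\hat\kappa$ and $1-\hat\kappa$, for all $l$. Their means are within $2/n$ of $I$, $\kappa$ and $1-\kappa$. So with probability at least $1-\delta$,

$$I/2-\eta\le\hat I\le2I+\eta,\qquad\beta/4-\eta\le\min\{\hat\kappa,1-\hat\kappa\}\le4\beta+\eta.$$

On this event,

$$\frac{I/2+\eta}{4\beta+2\eta}\le S\le\frac{8I+12\eta}{\beta}.$$

The upper bound follows from $I\le4Q^*$. For the lower bound there are two cases. If $\eta\le\beta$, use $\mathrm{Cost}(n)\le3I+1/n\le6(I/2+\eta)$. If $\eta>\beta$, then $S\ge1/6$, while $\mathrm{Cost}(n)/\beta\le4$. ∎

### 4.4 Application to mixture models

So far, quality has been measured by $Q$. We now consider a model with a true number of components. In this subsection, $c$ and $C$ denote positive absolute constants.

**Theorem 10 (Counting log-concave components)** *Let $P=\sum_{k=1}^K\pi_kP_k$, with each $P_k$ log-concave on $\mathbb R^d$, and let $s(x,y)=\exp(-|x-y|^2/\gamma^2)$.*

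1. *For all $\gamma,u>0$ and $n\ge1$, with no separation assumption,*
$$\Pr\big(K_u(f_n)>K\big)\le C\,(K/u)^2\,\big(\mathrm{InStab}(n)+1/n\big).$$
2. *Suppose that all $\pi_k\ge2u$, that the covariance of each $P_k$ has trace at most $\sigma^2$, and that the means are at mutual distance at least $R\ge\sigma>0$. If $\gamma$ is within a factor two of $\sqrt{\sigma R}$, then*
$$\mathrm{InStab}(n)\le C\Big(\frac\sigma R+\frac1n\Big),\qquad\Pr\big(K_u(f_n)\ne K\big)\le\frac C{u^2}\Big(\frac\sigma R+\frac1n\Big).$$

*Proof.* We use two known facts about the Euclidean norm $Z$ of a log-concave vector. Both hold with absolute constants $C_1,C_2\ge1$.

- If $\Pr(Z\le q)\ge2/3$, then $\mathbb EZ^2\le C_1q^2$. This follows from Borell's lemma (Borell, 1974).
- If $\Pr(Z\le1)\le2/3$, then $\Pr(Z\le t)\le C_2\,t\,\Pr(Z\le1)$ for all $t\in[0,1]$ (Latała, 1999).

Write $\langle\cdot\rangle_k$ for integration against $P_k\otimes P_k$, and put $\rho_k=\langle s\rangle_k$. We first show that

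$$\langle s(1-s)\rangle_k\ge c\,\rho_k(1-\rho_k).\tag{11}$$

Let $X,Y$ be independent with law $P_k$. Their difference is log-concave. Put $Z=|X-Y|/\gamma$, so that $s=e^{-Z^2}$, and let $q$ be the smallest number with $\Pr(Z\le q)\ge2/3$.

Suppose $q\le1$. Then $1-\rho_k\le\mathbb EZ^2\le C_1q^2$. The event $q\le Z\le3\sqrt{C_1}\,q$ has probability at least $1/3-1/9$. On it, $s(1-s)\ge e^{-9C_1}q^2/2$. This gives (11).

Suppose $q>1$, and take $t=1/(2C_2)$. Then $\Pr(Z\le t)\le\Pr(t<Z\le1)$, and so

$$\rho_k\le(1+e)\,\mathbb E[s\mathbf 1_{Z>t}]\le\frac{1+e}{1-e^{-t^2}}\,\langle s(1-s)\rangle_k.$$

This again gives (11).

*Part 1.* Fix a realization of $f_n$ and write $B=B_{f_n}$. Put $\kappa_k=\langle B\rangle_k$ and $Q_k=\langle s(1-B)+B(1-s)\rangle_k$. Then $Q_k\ge|\kappa_k-\rho_k|$ and $Q_k\ge\langle s(1-s)\rangle_k$. With (11), this yields $\kappa_k(1-\kappa_k)\le CQ_k$.

Suppose $K_u(f_n)>K$. Every cluster of mass above $u$ receives mass at least $u/K$ from some component. Two of these clusters must do so from the same component $k$. Both then have $P_k$-mass at least $v=u/(K\pi_k)$.

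Since $\kappa_k$ is the sum of the squared $P_k$-masses of the clusters, both $\kappa_k$ and $1-\kappa_k$ are at least $2v^2$. Hence $\kappa_k(1-\kappa_k)\ge v^2$, and

$$Q(f_n)\ge\pi_k^2Q_k\ge c\,(u/K)^2.$$

Markov's inequality and (8) complete Part 1.

*Part 2.* Let $g_k=\pi_k\,dP_k/dP$, so that $g$ labels each point by its component. Chebyshev's inequality, applied to pairs from different components, gives

$$Q(g)\le\frac{2\sigma^2}{\gamma^2}+e^{-R^2/(4\gamma^2)}+\frac{8\sigma^2}{R^2}\le\frac{32\sigma}R.$$

The bound on the instability follows from (8). By (10) and Theorem 5, $\mathbb ED(f_n,g)\le4Q(g)+1/n$. Now use (9) with $\lambda=u$, and Markov's inequality. ∎

This gives a rule for choosing the number of clusters. Call a bandwidth $\gamma\in\{2^i:i\in\mathbb Z\}$ stable if $\mathrm{InStab}(n)\le cu^4$, and let it report a median of $K_u(f_n)$. Take a mixture as in Part 2, so that $K\le1/(2u)$. For suitable $c$ and $C$, if $n$ and $R/\sigma$ exceed $C/u^4$, then the largest number reported by a stable bandwidth is exactly $K$. The required sample size does not depend on the dimension.

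## 5 Discussion

For the leader algorithm, we can now say what stability measures. Up to absolute constants and an error of order $1/n$, the instability equals $Q^*$, the distance from the similarity to the nearest clustering. The algorithm is stable exactly when the data admit clusters with few dissimilar pairs inside them and few similar pairs across their boundaries.

This is consistent with the negative examples of Ben-David and von Luxburg (2008), which concern exact minimizers. An exact minimizer resolves each ambiguity in the data in favor of the slightly cheaper option, and with enough data it does so in the same way every time. The leader algorithm resolves ambiguities according to the order of arrival, so a fixed share of them stays visible as disagreement between runs. Proposition 6 shows that this visibility must be paid for with some loss of optimality.

The results have two main limits.

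**They concern one algorithm.** The similarity is arbitrary, but we make no claim about $K$-means or spectral clustering. Refining the output by local search may remove the instability on which the theorem relies. Stability should therefore be measured before refinement. A later step that lowers $Q$ preserves the cost guarantees.

**The best parameter is defined through $Q$.** Data with nested structure can have low cost at several scales. Theorem 9 then finds one of them, and a further rule, such as the one in Section 4.4, is needed to prefer the finest.

A natural next question is which other randomized algorithms obey an inequality like (6). A first candidate is the variant in which each point joins its nearest leader. Our proof uses the first-come rule in an essential way and does not cover it.
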